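# Uniformly Best Point Decisions for Set-Identified Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies point decisions about a parameter whose identified set does not shrink with the sample size. A decision is evaluated by its largest expected loss over the identified set, where the loss is convex and may be asymmetric. When the set is an interval with smooth bounds, there is a uniformly best decision. Once the risk is averaged over perturbations of the distribution of size $O(1/n)$, a single rule minimizes it at every distribution simultaneously, up to an error of any prescribed order $n^{-k}$. The competing rules are unrestricted and may be tailored to the distribution. The best rule is unique to all orders, and it agrees to all orders with the ex ante Gamma-minimax decision for every prior in a broad class. For a nondegenerate problem in $\mathbf{R}^p$, such a rule exists if and only if the identified set has $p+1$ least favorable points.

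Key words and Phrases: Partial Identification, Identifiable Maximal Risk, Gamma-Minimax Decisions, Higher Order Efficiency, Asymmetric Loss.

JEL Classifications: C11, C13, C14, C44.

## 1 Introduction

Credible assumptions often deliver only bounds (Manski (2003)), while a price, a forecast or a treatment share has to be a single number. Choosing that number from data is a statistical decision problem. Such problems rarely have a best solution, because a rule that does well at one distribution is beaten at another. The decision-maker must choose a prior, adopt a minimax principle, or confine herself to unbiased rules, and the answer depends on that choice. One would expect partial identification to make this difficulty worse. This paper shows that in large samples it can remove the difficulty.

Song (2014) proposed evaluating a point decision by its *identifiable maximal risk*, the largest expected loss over the identified set at a given distribution $P$ of the data. He concluded that the mid-point of efficient bound estimators is a local asymptotic minimax regret decision. That analysis is of first order, concerns intervals and symmetric losses, and lets the interval shrink at the rate $n^{-1/2}$. This paper keeps the criterion, holds the identified set fixed, and allows asymmetric losses and sets in $\mathbf{R}^p$.

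The main result concerns the risk averaged over a window of radius $O(1/n)$ around $P$. This window is much smaller than the $n^{-1/2}$-neighborhoods of Hájek and Le Cam, and no test has nontrivial asymptotic power to distinguish its members. Theorem 1 constructs one decision $\tilde d_n$ that minimizes the averaged risk at every $P$, to any order in $1/n$. Thus a decision-maker who is told the distribution up to an error of order $1/n$ does no better than one who is told nothing. The decision is the plug-in minimax decision, corrected so that its expected losses at the least favorable parameter values are equal. Under asymmetric loss, omitting the correction generally inflates the regret by a constant factor.

Theorem 2 shows that robust Bayesians with different priors for $P$ all choose $\tilde d_n$, again to all orders. The priors need not be smooth, and they may be more informative than the sample. Theorems 3 and 4 give the limits of the phenomenon. It fails when the identified set has too few least favorable points, as under point identification, and it fails when the statistical model is curved.

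Decision theory under partial identification has concentrated on treatment choice. Stoye (2012) and Yata (2021) solve Gaussian problems exactly. Christensen, Moon and Schorfheide (2022) and Kido (2023) give first order local optimality results with a fixed identified set, and Montiel Olea, Qiu and Stoye (2026) do so with a shrinking one. Semenova (2026) studies population regret for point reports. These papers fix an optimality principle and solve for it. Several of them allow bounds that are only directionally differentiable, which this paper does not. Under point identification, the theory of higher order efficiency ranks estimators after their bias has been removed (Efron (1975), Newey and Smith (2004), Hahn, Hughes, Kuersteiner and Newey (2024)). Here no restriction is placed on the bias.

The closest work is on robust Bayes decisions with the class of priors of Kitagawa (2012) and Giacomini and Kitagawa (2021). Kitagawa (2012) derives the ex post Gamma-minimax estimator and shows that it need not be optimal ex ante. (See also Giacomini, Kitagawa and Read (2021).) Aradillas Fernández, Montiel Olea, Qiu, Stoye and Tinda (2024) solve the ex ante problem for treatment choice with a Gaussian signal and a two-point prior. When the data are informative enough, their optimal rules are exactly those whose mean equals the oracle decision at both points. This is an instance of the equalization used below. In their setting there are infinitely many optimal rules, and the set of optimal rules depends on the prior.

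## 2 Identified Sets, Loss, and Risks

Let $X_1,\cdots,X_n$ be i.i.d. draws from $P\in\mathcal P$ on a standard Borel space $\mathcal X$. Let $T:\mathcal X\to\mathbf R^q$ be bounded and measurable, with mean $\mu(P)=\mathbf E_PT$ and sample mean $\bar T$. The object of interest lies in an identified set $\Theta(\mu(P))$. The analysis takes place on an open set $U\subset\mathbf R^q$ of values of $\mu$. Throughout, *smooth* means infinitely differentiable.

**Assumption 1:** Either (a) $\mathcal P$ is the set of all distributions on $\mathcal X$, or (b) $\mathcal P$ is a full exponential family with sufficient statistic $T$, the variance of $T$ is nonsingular, and $U\subset\mu(\mathcal P)$.

Let $D\subset\mathbf R^p$ be compact and convex, and let $\mathcal D_n$ be the set of all measurable maps from $\mathcal X^n$ to $D$. The loss $L(d,\theta)$ is convex in $d$. The identifiable maximal risk of $\hat d\in\mathcal D_n$ is
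$$\rho_P(\hat d)=\sup_{\theta\in\Theta(\mu(P))}\mathbf E_P\big[L(\hat d,\theta)\big].$$
If $\mu$ were known, the risk would be minimized by a constant $d^*(\mu)$, with value $v(\mu)$. The *regret* of $\hat d$ is $\rho_P(\hat d)-v(\mu(P))$.

The leading case is an interval $[\theta_L(\mu),\theta_U(\mu)]\subset D$ whose bounds are measurable, and are smooth with $\theta_L<\theta_U$ on $U$. The loss is then $L(d-\theta)$, where $L\geq 0$ is convex, $L(0)=0$, and $L$ is smooth with $L''>0$ away from zero. This includes $|x|^\alpha$ for every $\alpha>1$, its asymmetric versions, and the linex loss.

In general, the loss of $d^*(\mu)$ is assumed to be largest at $r+1$ *least favorable points* of $\Theta(\mu)$, indexed by $i=0,\cdots,r$. Let $\gamma_i$ and $H_i$ be the gradient and the Hessian of the loss in $d$, evaluated at $d^*(\mu)$ and the $i$-th point. We assume that the $\gamma_i$ are affinely independent, so that $r\le p$, and that $\sum_i\lambda_i\gamma_i=0$ for positive weights $\lambda_i$ that sum to one. The formal conditions are Assumptions A1 and A2 in Appendix A. They accommodate polytopes and convex sets with smooth boundaries. *In the leading case they always hold, with $r=p=1$.*

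Let $J$ be the Jacobian of $d^*$ and $V$ the variance of $T$ under $P$. Define
$$H=\sum_{i=0}^r\lambda_iH_i,\qquad \Sigma=JVJ^\top,\qquad B=\Big(\tfrac12\mathrm{tr}(V\nabla^2d_j^*)\Big)_{j=1}^p .$$
Thus $\Sigma/n$ and $B/n$ are the leading variance and bias of the plug-in decision $d^*(\bar T)$.

## 3 Uniformly Best Decisions

### 3.1 Overview and Examples

The main idea appears exactly in a Gaussian example. Let $\bar T\sim N(\mu,I_p/n)$, $\Theta(\mu)=\mu+[-\Delta/2,\Delta/2]^p$ with $\Delta>0$, and $L(d,\theta)=|d-\theta|^2$, and allow decisions in all of $\mathbf R^p$. Then
$$\rho_\mu(\hat d)=\mathbf E_\mu|\hat d-\mu|^2+\Delta\,\|\mathbf E_\mu\hat d-\mu\|_1+p\Delta^2/4. \tag{1}$$
Noise is charged quadratically, but bias is charged linearly.

Fix any $\mu_0$, draw $\mu$ from the density $w(\mu)\propto\exp(-n\Delta\|\mu-\mu_0\|_1/2)$, and set $\theta=\mu+(\Delta/2)\,\mathrm{sgn}(\mu-\mu_0)$. The gradient of the log posterior density of $\mu$ is $n(\bar T-\theta)$, and it has posterior mean zero. Hence $\mathbf E[\theta|\bar T]=\bar T$. Also, $\mathbf E_\mu|\bar T-\theta|^2=\rho_\mu(\bar T)$ for almost every $\mu$. Therefore every $\hat d$ satisfies
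$$\int\rho_\mu(\hat d)\,w\,d\mu\ \geq\ \int\rho_\mu(\bar T)\,w\,d\mu+\int\mathbf E_\mu|\hat d-\bar T|^2\,w\,d\mu .$$

The center $\mu_0$ is arbitrary and $w$ has scale $2/(n\Delta)$. So $\bar T$ is the unique best decision around every point at once. In particular, it is admissible in every dimension, in contrast with Stein (1956). When $\Delta$ is of order $n^{-1/2}$, the scale of $w$ is the usual $n^{-1/2}$. This is why the phenomenon is not visible under the asymptotics of near identification.

We now formulate this property for the setting of Section 2. Let $S$ be the vector of monomials in $T$ of degrees $1$ to $m$. (Under Assumption 1(b), let $S=T$.) Define $P_t\in\mathcal P$ by $dP_t\propto e^{t^\top S}dP$. For $A>0$, the *window* of $P$ is $\{P_t:|t|_\infty\le A/n\}$. Its members satisfy $dP_t/dP=1+O(A/n)$ uniformly on $\mathcal X$. For a function $\varphi$ on $\mathcal P$, let $\langle\varphi\rangle_P$ be the mean of $\varphi(P_t)$ when $t$ is uniform on $\{|t|_\infty\le A/n\}$. Put
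$$\bar\rho_P(\hat d)=\langle\rho(\hat d)\rangle_P .$$
A sequence $\hat d_n$ is *uniformly best to order $k$* on $K\subset U$ if, for some $m$ and $A$,
$$\sup_{P:\,\mu(P)\in K}\Big\{\bar\rho_P(\hat d_n)-\inf_{\hat d\in\mathcal D_n}\bar\rho_P(\hat d)\Big\}=O(n^{-k}). \tag{2}$$
The infimum is inside the supremum, so the competitor may depend on $P$. The definition is unchanged if risk is replaced by regret.

**Example 1 (Missing Outcomes):** An outcome $Y\in[0,1]$ is observed only when $W=1$. The mean of $Y$ lies between $\theta_L=\mathbf E[YW]$ and $\theta_U=\theta_L+\Delta$, where $\Delta=P\{W=0\}$. This is the leading case, with $T=(YW,W)$, wherever $\Delta>0$.

**Example 2 (Intersection Bounds):** Suppose that $\theta_L$ is the maximum and $\theta_U$ the minimum of finitely many smooth functions of $\mu$. This is the leading case on the open set where $\theta_L<\theta_U$ and each extremum is attained only once.

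**Example 3 (Treatment Shares):** Let $d\in[0,1]$ be the share treated, and suppose that the treatment effect $\theta$ has smooth bounds $\theta_L<0<\theta_U$. Under the squared regret loss $\theta^2(1\{\theta>0\}-d)^2$ of Kitagawa, Lee and Qiu (2023), $d^*=\theta_U/(\theta_U-\theta_L)$ and $r=p=1$.

**Example 4 (Triangles):** Let $\Theta(\mu)\subset\mathbf R^2$ be a triangle whose vertices are smooth in $\mu$, and let the loss be quadratic. If the triangle is acute, $d^*$ is its circumcenter and $r=2=p$. If it is obtuse, $d^*$ is the mid-point of the longest side and $r=1<p$.

### 3.2 Existence and Uniqueness

For a bounded statistic $g$, write $\mathcal E_P(g)=|\mathbf E_Pg|+\mathbf E_P|g|^2$. The following is the main result.

**Theorem 1:** *Suppose that Assumptions 1 and A1-A2 hold with $r=p$, and let $K\subset U$ be compact. There is a sequence $\tilde d_n\in\mathcal D_n$ with the following property. For each $k\geq1$ and each sufficiently large $m$, there is a constant $C$ such that*
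$$\bar\rho_P(\hat d)\ \geq\ \bar\rho_P(\tilde d_n)+C^{-1}\big\langle\mathcal E(\hat d-\tilde d_n)\big\rangle_P-Cn^{-k} \tag{3}$$
*for all $\hat d\in\mathcal D_n$, all $P\in\mathcal P$ with $\mu(P)\in K$, and all $n$ and $A$ with $C\le A\le n^{1/4}$. Furthermore, uniformly over $\mu(P)$ in a neighborhood of $K$,*
$$\rho_P(\tilde d_n)-v(\mu(P))=\frac{\mathrm{tr}(H\Sigma)}{2n}+O(n^{-2}). \tag{4}$$

Thus $\tilde d_n$ is uniformly best to every order. It is also unique: by (3), a rule whose averaged risk is within $O(n^{-k})$ of the minimum has an averaged mean squared distance of $O(n^{-k})$ from $\tilde d_n$.

The decision has the form
$$\tilde d_n=d^*(\bar T)+\frac{f_1}{n}+\frac{f_2}{n^2}+\cdots,$$
where each $f_j$ is a smooth function of finitely many sample moments. The $f_j$ are chosen one after another to equalize the expected losses at the least favorable points. The proof shows that, for any smooth correction $f$, the regret of $d^*(\bar T)+f/n$ is
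$$\frac1n\max_{0\le i\le p}\Big\{\gamma_i^\top(B+f)+\tfrac12\mathrm{tr}(H_i\Sigma)\Big\}+O(n^{-2}). \tag{5}$$
The correction $f_1$ makes the $p+1$ terms in braces equal. For an interval,
$$f_1=-B-\frac{\Sigma}{2}\cdot\frac{H_0-H_1}{\gamma_0-\gamma_1}. \tag{6}$$

We turn to robust Bayes decisions. Let $\Pi_n$ be a prior for $P$, and leave the conditional prior of $\theta$ on $\Theta(\mu(P))$ unrestricted. The largest Bayes risk of $\hat d$ is then $\int\rho_P(\hat d)\,d\Pi_n(P)$. An *ex ante Gamma-minimax decision* minimizes this integral.

**Assumption 2:** For each $m$ and each compact $K'\subset U$, there is $M<\infty$ such that
$$\int_{\mu(P)\in K'}\varphi(P_t)\,d\Pi_n(P)\le M\int\varphi\,d\Pi_n$$
for all large $n$, all $|t|_\infty\le n^{-3/4}$ and all measurable $\varphi\geq0$.

Under Assumption 1(b), this holds for every fixed prior whose density is locally bounded above and away from zero on $U$. The density need not be continuous. Under Assumption 1(a), it holds for all Dirichlet process priors with total mass $O(n^{3/4})$. (See Appendix A.)

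**Theorem 2:** *Suppose that the conditions of Theorem 1 and Assumption 2 hold. Let $k\geq1$, and let $\hat d_n\in\mathcal D_n$ minimize $\int\rho_P(\hat d)\,d\Pi_n(P)$ up to $O(n^{-k})$. Then*
$$\int_{\mu(P)\in K}\mathbf E_P|\hat d_n-\tilde d_n|^2\,d\Pi_n(P)=O(n^{-k}).$$

**Remarks 1:** The order $1/n$ of the window cannot be reduced when $\Sigma\neq0$. The constant decision $d^*(\mu(P))$ has regret $O(A/n)$ on the window, and this is below (4) if $A$ is small.

**2:** Theorem 1 contains a local asymptotic minimax regret theorem for fixed identified sets. By (3) and (4), for $A$ fixed and large, every rule has regret at least $\mathrm{tr}(H\Sigma)/(2n)-O(n^{-2})$ somewhere in the window of every $P$. The decision $\tilde d_n$ attains this bound uniformly.

**3:** For an interval and quadratic loss, equal expected losses at the two bounds mean that the decision is unbiased for the mid-point. Theorem 1 is then an asymptotic version of the theorem of Lehmann and Scheffé (1950) in which unbiasedness is derived instead of imposed. In each of the four examples of Song (2014), the mid-point is a mean, or a conditional mean given an event of positive probability. Its sample analogue has at most exponentially small bias, so one can take $f_j=0$ for $j\geq1$. The sample mid-point is therefore uniformly best to every order in those examples, wherever the interval has positive length.

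**4:** A Dirichlet process prior with mass $n^{3/4}$ can move a posterior mean by order $n^{-1/4}$, which is many standard errors. Its effect on an exact Gamma-minimax decision, measured as in Theorem 2, is smaller than every power of $1/n$.

**5:** If $\Theta(\mu)$ is a product of intervals and the loss is a sum over coordinates, the risk is additive. Theorem 1 then applies coordinate by coordinate.

**Example 1 (Cont'd):** Let $L(x)=\kappa^2x^2$ for $x>0$ and $L(x)=x^2$ for $x\le0$, where $\kappa\geq1$. Then $d^*=\mathbf E\xi$ with $\xi=YW+(1-W)/(1+\kappa)$. Also $B=0$, $\Sigma=Var(\xi)$ and $H=2\kappa$. With hats denoting sample analogues, (6) gives
$$\tilde d_n=\frac1n\sum_{i=1}^n\xi_i-\frac{\kappa^2-1}{2\kappa}\cdot\frac{\hat\Sigma}{n\hat\Delta}+O_P(n^{-2}).$$
By (5), the regret of $\tilde d_n$ is $\kappa\Sigma/n$ to first order, while that of the efficient plug-in decision is $\kappa^2\Sigma/n$. If overshooting is nine times as costly as undershooting, the plug-in decision has three times the optimal regret.

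## 4 Necessity of the Conditions

The first result of this section shows that $r=p$ is necessary. Without it, the left side of (2) is not even $o(1/n)$.

**Theorem 3:** *Suppose that Assumptions 1 and A1-A2 hold with $r<p$. Let $P^0\in\mathcal P$ have $\mu(P^0)\in U$ and nonsingular $\Sigma$, and fix $m$ and $A$. There is $c>0$ such that, for every sequence $\hat d_n\in\mathcal D_n$, there are $P^{(n)}\in\mathcal P$ with $\mu(P^{(n)})\to\mu(P^0)$ and*
$$\bar\rho_{P^{(n)}}(\hat d_n)\geq\inf_{\hat d\in\mathcal D_n}\bar\rho_{P^{(n)}}(\hat d)+c/n\quad\text{for all large }n.$$

Point identification is the case $r=0$. In Example 4 with nonsingular $\Sigma$, a uniformly best decision exists for acute triangles and does not exist for obtuse ones.

The second result shows that Assumption 1 cannot be replaced by smoothness of the model. Let $\{P_\vartheta\}$, with $\vartheta$ in an open interval, have positive Fisher information and log densities $l_\vartheta(x)$. Suppose that each derivative of $l_\vartheta(x)$ in $\vartheta$ is bounded in $(\vartheta,x)$. Let the identified interval be $[\vartheta-\Delta/2,\vartheta+\Delta/2]\subset D$ with $\Delta>0$, and let the loss be quadratic. Write $\bar\rho_\vartheta$ for the average of the risk over $[\vartheta-A/n,\vartheta+A/n]$.

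**Theorem 4:** *Suppose that $\ddot l_{\vartheta_0}$ is not almost surely an affine function of $\dot l_{\vartheta_0}$. Then there are no $A>0$ and no sequence $\hat d_n\in\mathcal D_n$ such that*
$$\bar\rho_\vartheta(\hat d_n)=\inf_{\hat d\in\mathcal D_n}\bar\rho_\vartheta(\hat d)+o(n^{-2})$$
*uniformly in a neighborhood of $\vartheta_0$.*

The hypothesis says that the statistical curvature of Efron (1975) is nonzero at $\vartheta_0$. The curvature vanishes identically exactly for exponential families.

## 5 Conclusion

This paper shows that a point decision about a smoothly interval-identified parameter has a best solution to all orders in $1/n$. The solution equalizes the expected losses at the two bounds, and local minimax regret and ex ante robust Bayes reasoning both lead to it. In higher dimensions, a nondegenerate problem has such a solution exactly when the identified set has $p+1$ least favorable points.

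The results do not cover ties in intersection bounds, or bounds that depend on nonparametric regressions. Theorem 4 also leaves open how much the prior matters in curved models, such as those with overidentifying restrictions.

## 6 Appendix

### 6.1 Appendix A: Conditions for the Identified Set and the Prior

**Assumption A1:** There are a compact smooth manifold $\mathcal M$ without boundary, possibly a finite set, and a bounded Borel function $\ell(d,\mu,a)$ on $D\times\mathbf R^q\times\mathcal M$, convex in $d$ and continuous in $a$, such that
$$\rho_P(\hat d)=\max_{a\in\mathcal M}\mathbf E_P\big[\ell(\hat d,\mu(P),a)\big].$$

For instance, if $L$ is also convex in $\theta$ and $\Theta(\mu)$ is the convex hull of $\{\theta(\mu,a):a\in\mathcal M\}$, one takes $\ell(d,\mu,a)=L(d,\theta(\mu,a))$. The set $\mathcal M$ is finite for a polytope and is a sphere for a smooth convex body.

**Assumption A2:** There are smooth maps $d^*:U\to\mathrm{int}\,D$ and $a_0,\cdots,a_r:U\to\mathcal M$ such that $\ell$ is smooth on a neighborhood of $\{(d^*(\mu),\mu):\mu\in U\}\times\mathcal M$, and the following hold for each $\mu\in U$.

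(i) The points $a_i(\mu)$ are distinct and are exactly the maximizers of $\ell(d^*(\mu),\mu,\cdot)$. The Hessian in $a$ is negative definite at each of them. (This is vacuous when $\mathcal M$ is finite.)

(ii) The vectors $\gamma_i=\nabla_d\ell(d^*(\mu),\mu,a_i(\mu))$ are affinely independent, and $\sum_i\lambda_i\gamma_i=0$ for positive weights $\lambda_i$ that sum to one.

(iii) With $H_i=\nabla_d^2\ell(d^*(\mu),\mu,a_i(\mu))$, the matrix $H=\sum_i\lambda_iH_i$ is positive definite.

By (ii), $d^*(\mu)$ minimizes the convex function $\sum_i\lambda_i\ell(\cdot,\mu,a_i(\mu))$. By (i), it is therefore the optimal decision for known $\mu$, and $v(\mu)=\ell(d^*(\mu),\mu,a_i(\mu))$ for each $i$.

In the leading case, $\mathcal M=\{0,1\}$ indexes $\theta_L$ and $\theta_U$, and $d^*$ is the unique root of $L(d-\theta_L)=L(d-\theta_U)$ in $(\theta_L,\theta_U)$. Since $\gamma_0>0>\gamma_1$, the root is smooth in $\mu$ and Assumption A2 holds with $r=1$.

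We now verify the claims that follow Assumption 2. Under Assumption 1(b), the map $P\mapsto P_t$ shifts the natural parameter by $t$, so local upper and lower bounds on the prior density suffice.

For Dirichlet priors, let $G$ be a gamma process with finite shape measure $\alpha$, and let $h=t^\top S$. The law of $e^hG$ has density $\exp\{-\int h\,d\alpha-\int(e^{-h}-1)dG\}$ with respect to the law of $G$ (Tsilevich, Vershik and Yor (2001)). The Dirichlet process $P=G/G(\mathcal X)$ is independent of $G(\mathcal X)$, which is gamma distributed with shape $\alpha(\mathcal X)$. Integrating out $G(\mathcal X)$, the law of $P_t$ has density
$$e^{-\int h\,d\alpha}\Big(\int e^{-h}dP\Big)^{-\alpha(\mathcal X)}\le e^{2\alpha(\mathcal X)\|h\|_\infty}$$
with respect to the law of $P$. This is bounded when $\alpha(\mathcal X)=O(n^{3/4})$ and $|t|_\infty\le n^{-3/4}$.

### 6.2 Appendix B: Mathematical Proofs

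Through the proof of Theorem 2, $c$ and $C$ denote positive constants that do not depend on $n$, $P$, $A$ or $\hat d$. Statements hold for all $n$ beyond a threshold of the same kind. Let $K^\tau$ be the closed $\tau$-neighborhood of $K$, and fix $\eta>0$ with $K^{3\eta}\subset U$. The sample mean of $S$ is $\bar S$.

The first lemma says that a statistic whose mean is small on a window is nearly uncorrelated with every smooth function of $\bar S$. It rests on the classical relation between covariances and derivatives of the mean, used for variance bounds by Bhattacharyya (1946) and for admissibility by Hodges and Lehmann (1951).

**Lemma A1:** *Let $S$ be any bounded $\mathbf R^s$-valued function on $\mathcal X$, and define windows with this $S$. Let $N\geq2$ and $1\le A\le\sqrt n$. Let $g$ be a real statistic with $|g|\le1$, and let $F$ have partial derivatives of orders $1$ to $N$ bounded by one on the convex hull of the range of $S$. Then, for every $Q$ in the window of $P$,*
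$$\big|\mathbf E_Q\big[\{F(\bar S)-F(\mathbf E_QS)\}g\big]\big|\le\frac CA\big\langle|\mathbf Eg|\big\rangle_P+C\Big(\frac A{\sqrt n}\Big)^N,$$
*where $C$ depends only on $N$, $s$ and the bound on $S$.*

**Proof:** Let $Q=P_{t_0}$ and $Z=\bar S-\mathbf E_QS$. For $u\in[-2,2]^s$, the likelihood ratio of the sample under $P_{t_0+Au/n}$ and $Q$ is proportional to $e^{Au^\top Z}$. Hence
$$\Phi(u)\equiv\mathbf E_Q\big[e^{Au^\top Z}g\big]=\mathbf E_Q\big[e^{Au^\top Z}\big]\cdot\mathbf E_{P_{t_0+Au/n}}[g].$$
By Hoeffding's lemma, $\sqrt nZ$ is sub-Gaussian uniformly in $Q$ and $n$. Since $A\le\sqrt n$, the first factor on the right is at most $C$. For the same reason, the polynomial
$$\pi(u)=\sum_{|\alpha|<N}\frac{A^{|\alpha|}\,\mathbf E_Q[Z^\alpha g]}{\alpha!}\,u^\alpha$$
satisfies
$$|\Phi(u)-\pi(u)|\le\mathbf E_Q\big[|Au^\top Z|^Ne^{|Au^\top Z|}\big]\le C(A/\sqrt n)^N.$$

As $u$ runs over the cube $I=[-1,1]^s-nt_0/A\subset[-2,2]^s$, the distribution $P_{t_0+Au/n}$ runs over the window of $P$. Therefore
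$$\int_I|\pi(u)|\,du\le C\big\langle|\mathbf Eg|\big\rangle_P+C(A/\sqrt n)^N.$$
All norms on polynomials of degree less than $N$ are equivalent, and the center of $I$ is bounded. So each coefficient of $\pi$ is at most $C\int_I|\pi|$ in absolute value. For $1\le|\alpha|<N$, this gives
$$|\mathbf E_Q[Z^\alpha g]|\le\frac CA\big\langle|\mathbf Eg|\big\rangle_P+C(A/\sqrt n)^N.$$
Now expand $F(\bar S)$ around $\mathbf E_QS$ to degree $N-1$. The remainder contributes at most $C\,\mathbf E_Q|Z|^N\le Cn^{-N/2}$. ■

The next lemma constructs the decision. The recursion is that of iterated bias correction (e.g. Hall and Martin (1988)), applied to differences of expected losses.

**Lemma A2:** *Under the conditions of Theorem 1, there are smooth $\mathbf R^p$-valued functions $f_0,f_1,\cdots$ with the following properties.*

*(i) Each $f_j$ is a function of $\bar S$ once $m$ is large enough. The function $f_0$ depends only on $\bar T$, equals $d^*$ on $K^{3\eta}$, and takes values in a compact subset of $\mathrm{int}\,D$.*

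*(ii) Let $d_n^k=\sum_{j<k}n^{-j}f_j(\bar S)$. Uniformly over $\mu=\mu(P)\in K^{2\eta}$, there are points $a_{i,n}(P)\to a_i(\mu)$ such that*
$$\mathbf E_P\big[\ell(d_n^k,\mu,a_{i,n}(P))\big]=\rho_P(d_n^k)+O(n^{-k}),\qquad i=0,\cdots,p. \tag{7}$$

*(iii) Uniformly over the same distributions, $d_n^2$ satisfies (4).*

**Proof:** Take a smooth $\chi_0:\mathbf R^q\to[0,1]$ that equals one on $K^{3\eta}$ and has compact support in $U$. Take $d_0\in\mathrm{int}\,D$, and put $f_0=\chi_0d^*+(1-\chi_0)d_0$. Multiplying $\ell$ by a cutoff, we obtain $\epsilon_0>0$ and a smooth function $\ell^\circ$ on $\mathbf R^p\times\mathbf R^q\times\mathcal M$ such that $d\in D$ and $\ell^\circ=\ell$ whenever $\mu\in K^{3\eta}$ and $|d-d^*(\mu)|\le\epsilon_0$. Let $\mathcal M_i(\mu)$ be closed balls around the $a_i(\mu)$, with a common radius so small that they are disjoint for all $\mu\in K^{3\eta}$.

*Step 1: Expansions.* Consider any rule $d_n=f_0(\bar T)+\sum_{1\le j<k}n^{-j}f_j(\bar S)$ with smooth $f_j$. It belongs to $\mathcal D_n$ for large $n$. For $\mu=\mu(P)\in K^{2\eta}$, define
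$$R_n(a)=\mathbf E_P[\ell^\circ(d_n,\mu,a)],\qquad R_{n,i}=\max_{a\in\mathcal M_i(\mu)}R_n(a),$$
and let $a_{i,n}(P)$ attain the maximum. By Hoeffding's inequality, the event
$$\Omega_n=\{|\bar T-\mu|\le n^{-1/4}\}$$
has probability $1-O(e^{-c\sqrt n})$. On this event $|d_n-d^*(\mu)|\le Cn^{-1/4}$, so replacing $\ell^\circ$ by $\ell$ changes $R_n$ by $O(e^{-c\sqrt n})$. Also, $R_n\to\ell(d^*(\mu),\mu,\cdot)$ uniformly. By Assumption A2(i) and compactness, $a_{i,n}(P)\to a_i(\mu)$ and
$$\rho_P(d_n)=\max_iR_{n,i}+O(e^{-c\sqrt n}),$$
both uniformly in $P$.

Fix $N$, and expand $\ell^\circ(d_n,\mu,a)$ in $\bar S$ around $\mathbf E_PS$ to degree $2N-1$. The remainder has expectation $O(n^{-N})$. Each central moment of $\bar S$ is a polynomial in $1/n$ and the moments of $S$, and it vanishes when $1/n$ is set to zero. Hence, uniformly in $P$ and $a$,
$$R_n(a)=\Psi(1/n,\nu(P),a)+O(n^{-N}).$$
Here $\nu(P)$ is a finite vector of moments of $T$ that includes $\mu$. The function $\Psi$ is smooth for $\mu\in\mathrm{int}\,K^{3\eta}$, and $\Psi(0,\nu,a)=\ell(d^*(\mu),\mu,a)$. Under Assumption 1(b), all moments are smooth functions of $\mu$, and we take $\nu=\mu$.

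By Assumption A2(i) and the implicit function theorem, the maximum of $\Psi(\epsilon,\nu,\cdot)$ over $\mathcal M_i(\mu)$ is smooth in $(\epsilon,\nu)$ near $\epsilon=0$. Expanding it in $\epsilon$ gives
$$R_{n,i}=v(\mu)+\sum_{1\le j<N}n^{-j}e_{ij}(\nu(P))+O(n^{-N}) \tag{8}$$
uniformly over $\mu(P)\in K^{2\eta}$. The functions $e_{ij}$ are smooth on $\{\nu:\mu\in\mathrm{int}\,K^{3\eta}\}$.

We also use an envelope property. Suppose that two sequences of continuous functions of $a$ differ from $\ell(d^*(\mu),\mu,\cdot)$ by $o(1)$ and from each other by $\epsilon_n\zeta_n(a)+o(\epsilon_n)$, uniformly in $a$, where the $\zeta_n$ are equicontinuous. Their maximizers over $\mathcal M_i(\mu)$ approach $a_i(\mu)$. Evaluating each function at the maximizer of the other shows that the maxima differ by $\epsilon_n\zeta_n(a_i(\mu))+o(\epsilon_n)$.

*Step 2: Recursion.* We choose the $f_j$ so that $R_{n,i}-R_{n,0}=O(n^{-k})$ for the rule $d_n^k$. This implies (7). For $k=1$ it follows from (8). Suppose that it holds for $d_n^k$. Then (8) with $N=k+1$ gives
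$$R_{n,i}-R_{n,0}=n^{-k}(e_{ik}-e_{0k})(\nu(P))+O(n^{-k-1}).$$
Since $r=p$, the vectors $\gamma_i-\gamma_0$, $i=1,\cdots,p$, form a basis of $\mathbf R^p$. Define $f_k(\nu)$ by solving
$$(\gamma_i-\gamma_0)^\top f_k=-(e_{ik}-e_{0k}),\qquad i=1,\cdots,p,$$
and multiplying the solution by a smooth function of $\mu$ that equals one on $K^{2\eta}$ and is supported in $\mathrm{int}\,K^{3\eta}$. Enlarge $m$ so that $\bar S$ includes the sample analogue of $\nu$.

Adding $n^{-k}f_k(\bar S)$ to the rule changes $R_n(a)$ by
$$n^{-k}\nabla_d\ell(d^*(\mu),\mu,a)^\top f_k(\nu(P))+o(n^{-k}).$$
By the envelope property, it changes $R_{n,i}$ by $n^{-k}\gamma_i^\top f_k(\nu(P))+o(n^{-k})$. So $R_{n,i}-R_{n,0}=o(n^{-k})$ for $d_n^{k+1}$. Applying (8) to $d_n^{k+1}$ improves this to $O(n^{-k-1})$, uniformly in $P$.

*Step 3: The first order term.* For the rule $f_0(\bar T)+f(\bar S)/n$, a Taylor expansion gives
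$$R_n(a)=\ell+n^{-1}\big\{\nabla_d\ell^\top(B+f)+\tfrac12\mathrm{tr}(\nabla_d^2\ell\;\Sigma)\big\}+o(n^{-1}),$$
where $\ell$ and its derivatives are evaluated at $(d^*(\mu),\mu,a)$, and $f$ at $\mathbf E_PS$. The envelope property and (8) yield (5). For $f=f_1$, the terms in braces in (5) are equal. They therefore equal their $\lambda$-weighted average, which is $\frac12\mathrm{tr}(H\Sigma)$. ■

From here through the proof of Theorem 2, fix $k$ and any $m$ so large that $d_n^k$ is a function of $\bar S$. For $\hat d\in\mathcal D_n$, put $g=\hat d-d_n^k$, and define $\omega(a)$ by
$$\ell(\hat d,\mu,a)-\ell(d_n^k,\mu,a)=\nabla_d\ell^\circ(d_n^k,\mu,a)^\top g+\omega(a). \tag{9}$$
For $\mu\in K^{2\eta}$, the remainder $\omega(a)$ is uniformly bounded, and
$$0\le\omega(a)\le C|g|^2\quad\text{on }\Omega_n. \tag{10}$$
The lower bound is convexity. The upper bound follows from Taylor's theorem if $|g|\le\epsilon_0/2$, and from boundedness otherwise.

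**Lemma A3:** *For all $\hat d\in\mathcal D_n$, all $1\le A\le n^{1/4}$, all $P$ with $\mu(P)\in K^\eta$, and all $Q$ in the window of $P$,*
$$\rho_Q(\hat d)-\rho_Q(d_n^k)\geq c\,\mathcal E_Q(g)-\frac CA\big\langle|\mathbf Eg|\big\rangle_P-Cn^{-k}.$$

**Proof:** Let $\mu=\mu(Q)$, which lies in $K^{2\eta}$ for large $n$, and write $a_{i,n}=a_{i,n}(Q)$. The gradient $\nabla_d\ell^\circ(d_n^k,\mu,a_{i,n})$ is a function $F_i(\bar S)$ whose derivatives of each order are bounded uniformly in $n$ and $Q$. Put $\gamma_{i,n}=F_i(\mathbf E_QS)$, so that $\gamma_{i,n}-\gamma_i\to0$ uniformly. Put $\beta_i=\mathbf E_Q[\omega(a_{i,n})1_{\Omega_n}]\geq0$.

Take expectations in (9) at $a=a_{i,n}$. Use (7), and apply Lemma A1 to each coordinate with $N=4k$. Since $A/\sqrt n\le n^{-1/4}$, we obtain
$$\rho_Q(\hat d)-\rho_Q(d_n^k)\geq\max_i\big\{\gamma_{i,n}^\top\mathbf E_Qg+\beta_i\big\}-\frac CA\big\langle|\mathbf Eg|\big\rangle_P-Cn^{-k}. \tag{11}$$

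Because $r=p$, the $\gamma_i$ are the vertices of a simplex with zero in its interior. By compactness, for large $n$ the convex hull of the $\gamma_{i,n}$ contains a ball of radius $c$ around zero, and $\sum_i\lambda_{i,n}\gamma_{i,n}=0$ for weights $\lambda_{i,n}\geq c$ that sum to one. By the first fact, the maximum in (11) is at least $c|\mathbf E_Qg|$. By the second, it is at least $c\sum_i\beta_i$. It is therefore at least the average of these two bounds.

It remains to show that $\sum_i\beta_i\geq c\,\mathbf E_Q|g|^2-Cn^{-k}$. The $H_i$ are positive semidefinite, so $\sum_iH_i\geq H$. Hence there is $\epsilon_1>0$ such that the convex function $\sum_i\ell(\cdot,\mu,a_{i,n})$ has Hessian at least $cI_p$ within distance $2\epsilon_1$ of $d^*(\mu)$. On $\Omega_n$, this gives $\sum_i\omega(a_{i,n})\geq c|g|^2$ when $|g|\le\epsilon_1$. When $|g|>\epsilon_1$, convexity along the segment from $d_n^k$ to $\hat d$ gives $\sum_i\omega(a_{i,n})\geq c\epsilon_1|g|$. Since $D$ is bounded, $\sum_i\omega(a_{i,n})\geq c|g|^2$ on $\Omega_n$ in both cases, and the claim follows. ■

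**Proof of Theorem 1:** Let $2\epsilon_2$ be the distance from the range of $f_0$ to the boundary of $D$. Choose integers $n_j\geq2^j\sup|f_j(\bar S)|/\epsilon_2$, where the supremum is over all samples of all sizes. Define
$$\tilde d_n=f_0(\bar T)+\sum_{j\geq1}n^{-j}f_j(\bar S)\,1\{n\geq n_j\},$$
where each $f_j$ is evaluated at the sample moments on which it depends. The $j$-th summand is at most $\epsilon_22^{-j}n^{-(j-1)}$ in norm. Hence $\tilde d_n$ takes values in a compact subset of $\mathrm{int}\,D$, and $\sup|\tilde d_n-d_n^k|=O(n^{-k})$ for every $k$.

The functions $\ell(\cdot,\mu,a)$ are convex and uniformly bounded, so they are uniformly Lipschitz on compact subsets of $\mathrm{int}\,D$. Therefore
$$\rho_Q(\tilde d_n)=\rho_Q(d_n^k)+O(n^{-k})\quad\text{and}\quad\mathcal E_Q(\hat d-\tilde d_n)=\mathcal E_Q(g)+O(n^{-k}), \tag{12}$$
uniformly in $Q$ and $\hat d$. Taking $k=2$ and using Lemma A2(iii) gives (4).

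For general $k$, average the inequality of Lemma A3 over $Q$ in the window of $P$. Since $|\mathbf E_Qg|\le\mathcal E_Q(g)$,
$$\bar\rho_P(\hat d)-\bar\rho_P(d_n^k)\geq\Big(c-\frac CA\Big)\big\langle\mathcal E(g)\big\rangle_P-Cn^{-k}.$$
For $A\geq2C/c$, this and (12) give (3). Enlarging the constant in the theorem absorbs the requirement that $n$ be large. ■

**Proof of Theorem 2:** The proof compares $\hat d_n$ with a local modification of itself and iterates over nested sets, as in the Caccioppoli argument for elliptic equations. Take $\hat d=\hat d_n$ and $A=n^{1/4}$, and define
$$I(\tau)=\int_{\mu(P)\in K^\tau}\mathcal E_P(g)\,d\Pi_n(P).$$
We claim that for fixed $0\le\tau<\tau'\le\eta$,
$$I(\tau)\le Cn^{-1/4}I(\tau')+Cn^{-k}. \tag{13}$$
Since $I(\eta)\le C$, applying (13) along $4k$ equal steps from $0$ to $\eta$ gives $I(0)=O(n^{-k})$. By (12), this proves the theorem.

To prove (13), take $\tau<\tau_1<\tau_2<\tau'$. Let $\chi:\mathbf R^q\to[0,1]$ be smooth, equal to one on $K^\tau$ and zero outside $K^{\tau_1}$. Define
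$$d'=(1-\chi(\bar T))\hat d+\chi(\bar T)d_n^k\in\mathcal D_n.$$
If $\mu(P)\notin K^{\tau_2}$, then $d'=\hat d$ with probability $1-O(e^{-cn})$, so $\rho_P(d')\le\rho_P(\hat d)+Cn^{-k}$.

Suppose that $\mu=\mu(P)\in K^{\tau_2}$, and let $W(a)$ be the left side of (9). By convexity,
$$\ell(d',\mu,a)\le(1-\chi(\mu))\,\ell(\hat d,\mu,a)+\chi(\mu)\,\ell(d_n^k,\mu,a)-\{\chi(\bar T)-\chi(\mu)\}W(a).$$
We bound the expectation of the last term using (9). The product $\{\chi(\bar T)-\chi(\mu)\}\nabla_d\ell^\circ(d_n^k,\mu,a)$ is a function of $\bar S$ with uniformly bounded derivatives, and it vanishes at $\mathbf E_PS$. So Lemma A1 applies to it, with $Q=P$ and $N=4k$. For the remainder, (10) gives $|\chi(\bar T)-\chi(\mu)|\,\omega(a)\le Cn^{-1/4}|g|^2$ on $\Omega_n$. Thus, uniformly in $a$,
$$\big|\mathbf E_P[\{\chi(\bar T)-\chi(\mu)\}W(a)]\big|\le C\delta_P,\qquad\delta_P\equiv n^{-1/4}\big\{\langle\mathcal E(g)\rangle_P+\mathcal E_P(g)\big\}+n^{-k}.$$
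Maximizing over $a$ and then using Lemma A3 with $Q=P$, we find
$$\begin{aligned}\rho_P(d')&\le\rho_P(\hat d)-\chi(\mu)\{\rho_P(\hat d)-\rho_P(d_n^k)\}+C\delta_P\\&\le\rho_P(\hat d)-c\,\chi(\mu)\,\mathcal E_P(g)+C\delta_P.\end{aligned}$$

For large $n$, the windows of these distributions lie in $\{\mu\in K^{\tau'}\}$. Assumption 2, applied to $\varphi(P)=\mathcal E_P(g)1\{\mu(P)\in K^{\tau'}\}$, therefore gives
$$\int_{\mu(P)\in K^{\tau_2}}\langle\mathcal E(g)\rangle_P\,d\Pi_n(P)\le M\,I(\tau').$$
Integrating over all $P$ and using the near optimality of $\hat d$, we conclude that
$$-Cn^{-k}\le\int\{\rho_P(d')-\rho_P(\hat d)\}\,d\Pi_n(P)\le-c\,I(\tau)+Cn^{-1/4}I(\tau')+Cn^{-k}.$$
This is (13). ■

**Proof of Theorem 3:** Evaluate $J$, $\Sigma$, $\gamma_i$, $H_i$ and $H$ at $P^0$.

*Lower bound for $\hat d_n$.* Consider the submodel with densities proportional to $e^{u^\top JT}$ with respect to $P^0$, for $u\in\mathbf R^p$. At $u=0$, its Fisher information and the derivative of $d^*$ both equal $\Sigma$. Let $w(z)=\min\{z^\top Hz/2,M\}$ for a constant $M$.

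The local asymptotic minimax theorem (van der Vaart (1998), Theorem 8.11) gives the following. For each $\epsilon>0$ there is a finite set of vectors $h$ such that, for all large $n$, the largest expectation of $w(\sqrt n(\hat d_n-d^*))$ over the corresponding $u=h/\sqrt n$ is at least $\mathbf Ew(N(0,\Sigma))-\epsilon$. Taking $M$ large, we obtain distributions $P^{(n)}$ in the submodel, with $u=O(n^{-1/2})$ and $\mu_n=\mu(P^{(n)})$, such that
$$\mathbf E_{P^{(n)}}\big[w(\sqrt n(\hat d_n-d^*(\mu_n)))\big]\geq\tfrac12\mathrm{tr}(H\Sigma)-2\epsilon.$$

Let $Q$ be in the window of $P^{(n)}$, and write $\mu=\mu(Q)$. Then $\mu-\mu_n=O(1/n)$, and the laws of the sample under $Q$ and $P^{(n)}$ are within $O(n^{-1/2})$ in total variation. Since $w$ is bounded and Lipschitz, the last display holds up to $o(1)$ with $(Q,\mu)$ in place of $(P^{(n)},\mu_n)$.

The function $\Lambda(d)=\sum_i\lambda_i(\mu)\ell(d,\mu,a_i(\mu))-v(\mu)$ is convex and has minimum zero at $d^*(\mu)$. Uniformly in $d\in D$,
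$$n\Lambda(d)\geq w(\sqrt n(d-d^*(\mu)))-o(1).$$
This follows from Taylor's theorem on the ellipsoid where the truncation in $w$ is inactive, and from monotonicity along rays outside it. The regret is at least $\mathbf E_Q\Lambda(\hat d_n)$. Hence, uniformly on the window,
$$n\{\rho_Q(\hat d_n)-v(\mu)\}\geq\tfrac12\mathrm{tr}(H\Sigma)-2\epsilon-o(1). \tag{14}$$

*A better rule.* The space $\mathcal N=\{z:\gamma_i^\top z=0\text{ for all }i\}$ has dimension $p-r\geq1$. Let $G$ be the projection with kernel $\mathcal N$ that is orthogonal for the inner product defined by $H$. Then $\gamma_i^\top(G-I_p)=0$ for all $i$. By affine independence, there is $\beta\in\mathbf R^p$ for which the numbers
$$\gamma_i^\top\beta+\tfrac12\mathrm{tr}(H_iG\Sigma G^\top),\qquad i=0,\cdots,r,$$
are equal. Their common value is their $\lambda$-weighted average, $\frac12\mathrm{tr}(G^\top HG\Sigma)$.

Let $\check d_n$ be $d^*(\mu_n)+GJ(\bar T-\mu_n)+\beta/n$, projected onto $D$. Outside an event of exponentially small probability under $Q$,
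$$\check d_n-d^*(\mu)=GJ(\bar T-\mu)+(G-I_p)J(\mu-\mu_n)+\beta/n+o(1/n).$$
The second term is $O(1/n)$ and is orthogonal to every $\gamma_i$. A Taylor expansion and the envelope property in the proof of Lemma A2, which does not use $r=p$, give
$$n\{\rho_Q(\check d_n)-v(\mu)\}=\tfrac12\mathrm{tr}(G^\top HG\Sigma)+o(1) \tag{15}$$
uniformly on the window.

The matrix $H-G^\top HG=(I_p-G)^\top H(I_p-G)$ is positive semidefinite and nonzero, and $\Sigma$ is positive definite. So the right side of (15) is below that of (14) by a positive constant when $\epsilon$ is small. Averaging over the window completes the proof. ■

**Proof of Theorem 4:** Suppose that such $A$ and $\hat d_n$ exist. A window of half-width $3A/n$ is the union of three windows of half-width $A/n$, so the property also holds with $3A$ on a smaller neighborhood. We may therefore fix $A$ as large as we wish. In this proof, constants other than $C_0$ may depend on $A$. All bounds are uniform for $\vartheta$ near $\vartheta_0$.

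Let $z_\vartheta=\dot l_\vartheta/\mathbf E_\vartheta[\dot l_\vartheta^2]$, with sample mean $Z_\vartheta$. Define $\kappa_\vartheta$, $b_\vartheta$ and $b'_\vartheta$ by
$$\mathbf E_{\vartheta+u}z_\vartheta=u+\kappa_\vartheta u^2+O(|u|^3),\qquad Var_{\vartheta+u}(z_\vartheta)=b_\vartheta+b'_\vartheta u+O(u^2).$$
Put
$$d_\vartheta=\vartheta+Z_\vartheta-\kappa_\vartheta\big\{Z_\vartheta^2-(b_\vartheta+b'_\vartheta Z_\vartheta)/n\big\}.$$
For $|u|\le A/n$, we have $\mathbf E_{\vartheta+u}d_\vartheta=\vartheta+u+O(n^{-3})$. Projecting $d_\vartheta$ onto $D$ changes its risk by an exponentially small amount, so by hypothesis
$$\bar\rho_\vartheta(\hat d_n)\le\bar\rho_\vartheta(d_\vartheta)+o(n^{-2}). \tag{16}$$

Let $g=\hat d_n-d_\vartheta$ and $F_u=d_\vartheta-\vartheta-u$, and write $\mathbf E_u$ for $\mathbf E_{\vartheta+u}$. The risk has the form (1) with $p=1$. Hence
$$\rho_{\vartheta+u}(\hat d_n)-\rho_{\vartheta+u}(d_\vartheta)\geq\mathbf E_ug^2+2\mathbf E_u[F_ug]+\Delta|\mathbf E_ug|-O(n^{-3}). \tag{17}$$

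Define $\tilde P_u$ by $d\tilde P_u\propto e^{u\dot l_\vartheta}dP_\vartheta$. Then $d\tilde P_u/dP_{\vartheta+u}=1+O(u^2)$ uniformly on $\mathcal X$, so the chi-square divergence between the two laws of the sample is $O(n^{-3})$. By the Cauchy-Schwarz inequality, passing from one law to the other changes the expectations of $g$ and of $F_ug$ by at most $Cn^{-3/2}(\mathbf E_ug^2)^{1/2}$.

Apply Lemma A1 to the family $\tilde P_u$, with $S=\dot l_\vartheta$ and $N=6$. Here $F_u$ is a quadratic function of $\bar S$ whose value at the mean of $S$ under $\tilde P_u$ is $O(1/n)$. With $\langle\cdot\rangle$ denoting the average over $|u|\le A/n$, we get
$$2\big\langle|\mathbf E_u[F_ug]|\big\rangle\le\Big(\frac{C_0}A+\frac Cn\Big)\big\langle|\mathbf E_ug|\big\rangle+Cn^{-3/2}\big\langle\mathbf E_ug^2\big\rangle^{1/2}+Cn^{-3}.$$
Take $A>C_0/\Delta$. Averaging (17) then gives
$$\bar\rho_\vartheta(\hat d_n)-\bar\rho_\vartheta(d_\vartheta)\geq\tfrac12\big\langle\mathbf E_ug^2\big\rangle-O(n^{-3}).$$
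The likelihood ratios of the sample are bounded above and below across the window. So (16) implies $\mathbf E_\vartheta(\hat d_n-d_\vartheta)^2=o(n^{-2})$.

Apply this at $\vartheta_0$ and at $\vartheta_1=\vartheta_0+n^{-1/2}$. By contiguity, $n(d_{\vartheta_1}-d_{\vartheta_0})\to0$ in probability under $\vartheta_0$.

On the other hand, differentiating $\mathbf E_\vartheta z_\vartheta=0$ gives $\mathbf E_\vartheta\dot z_\vartheta=-1$. Evaluate $z$, its derivatives, $Z$ and $\kappa$ at $\vartheta_0$. A Taylor expansion in $\vartheta$ yields
$$n(\vartheta_1+Z_{\vartheta_1}-\vartheta_0-Z)=n^{-1/2}\sum_{i=1}^n(\dot z(X_i)+1)+\tfrac12\mathbf E\ddot z+o_P(1).$$
In particular, $\sqrt nZ_{\vartheta_1}=\sqrt nZ-1+o_P(1)$. Substituting into the definition of $d_\vartheta$,
$$n(d_{\vartheta_1}-d_{\vartheta_0})=n^{-1/2}\sum_{i=1}^n(\dot z+1+2\kappa z)(X_i)+\tfrac12\mathbf E\ddot z-\kappa+o_P(1).$$
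The function $\dot z+2\kappa z$ is a positive multiple of $\ddot l_{\vartheta_0}$ plus a multiple of $\dot l_{\vartheta_0}$. By hypothesis it is not almost surely constant. The right side therefore has a nondegenerate normal limit, which is a contradiction. ■
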